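# On the Locality of Covering and Packing without Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a unit disk graph whose nodes know the distances to their neighbors, local covering and packing linear programs can be approximated within a constant factor in a constant number of rounds. We determine how much of this is due to the distances. Without them, a constant approximation takes $\Theta(\log^* n)$ rounds in the message passing model with unbounded messages. More precisely, every $T$-round algorithm for fractional or integral minimum dominating set, or for maximum independent set, has approximation ratio at least $\log^{(5T+20)} n$. This holds for randomized and quantum algorithms, even if the nodes lie on a line and are numbered from left to right. Conversely, $O(j)$ rounds suffice for an $O(\log^{(j)} n)$-approximation of all local covering and packing programs on growth-bounded graphs. If distances are known only after rounding to multiples of $\delta=1/k$, a constant approximation on unit ball graphs of doubling metrics takes $\Theta(1+\delta\log^* n)$ rounds.

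**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]

**General Terms:** Algorithms, Theory

**Keywords:** bounded growth, covering, distributed algorithms, dominating sets, locality, lower bounds, packing, unit disk graphs

## 1. INTRODUCTION

A wireless network may be very dense, but only few nodes in any neighborhood can be mutually out of range. Kuhn, Moscibroda, and Wattenhofer [14] asked how far this bounded growth reduces the time needed for distributed computation. They gave two answers. Symmetry breaking tasks, such as finding a maximal independent set (MIS), take $O(\log^* n)$ rounds, just as on a ring. Fractional covering and packing problems can even be approximated in constant time on unit disk graphs.

Both algorithms assume that nodes measure the distances to their neighbors, so it is not clear whether their speed comes from the graph or from the measurements. For the first result, Schneider and Wattenhofer [22] showed that the measurements are unnecessary. One might expect the same for the second. The $\Omega(\log^* n)$ bound on the ring is caused by symmetry, and a fractional solution can simply treat symmetric nodes alike.

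This expectation is false. Growth-bounded graphs contain a second obstacle, which remains when symmetry is completely broken. It also costs $\Theta(\log^* n)$ rounds, and exact distances remove it.

### 1.1 Model

The network is a graph $G=(V,E)$ with $n$ nodes and unique $O(\log n)$-bit identifiers. Computation proceeds in synchronous rounds, with no limit on message size or local computation. Nodes know $n$ and an upper bound $\Delta\le n$ on the degrees. We write $B_r(v)$ for the set of nodes within $r$ hops of $v$, and $x(U)=\sum_{v\in U}x(v)$. By $\log^{(j)}$ and $\exp^{(j)}$ we denote the $j$-fold iterates of $\log y=\max\{1,\log_2 y\}$ and of $2^y$.

A graph is *growth-bounded* if every independent set in every $B_r(v)$ has at most $f(r)$ nodes, for a fixed known function $f$. In a *unit ball graph*, the nodes are distinct points of a metric space, adjacent when their distance is at most 1. The Euclidean plane gives *unit disk graphs*, and the line gives *unit interval graphs*. A metric has doubling dimension at most $\rho$ if $2^\rho$ balls of half the radius suffice to cover any ball. Its unit ball graphs are then growth-bounded with $f(r)=(4r)^\rho$.

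Unless stated otherwise, nodes have no geometric information. They know distances *with resolution* $\delta=1/k$, for an integer $k\ge1$, if the length of each edge, rounded up to a multiple of $\delta$, is given to its endpoints. Thus $\delta=1$ means no information. We let $\delta=0$ stand for exact distances.

A covering linear program (LP) and its dual packing LP have the form

$$\min\{c^{\mathrm T}x : Ax\ge b,\ x\ge0\},\qquad \max\{b^{\mathrm T}y : A^{\mathrm T}y\le c,\ y\ge0\},$$

with $A,b,c\ge0$. We assume that the covering LP is feasible. Each row and each column of $A$ belongs to a node. As in [14], the LPs are *local* if the owners of row $j$ and column $i$ are at most $\ell$ hops apart whenever $A_{ji}>0$, for a constant $\ell\ge 1$. The basic example is *fractional dominating set*: minimize $x(V)$ subject to $x(B_1(v))\ge1$ for all $v$.

A randomized algorithm has *ratio* $C$ if its output is feasible and its expected value is within a factor $C$ of the optimum. For dominating and independent sets, an algorithm that succeeds with probability $1-1/n$ can be put into this form with one more round and a constant loss: undominated nodes join the set, and adjacent members of an independent set leave it.

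Our lower bounds use only the following *non-signaling* property. After $T$ rounds, the joint distribution of the outputs of a node set $U$ is determined by the subgraph induced by the nodes within $T+1$ hops of $U$, together with its identifiers and inputs. Deterministic, randomized, and quantum algorithms have this property, even with shared randomness or entanglement that is independent of the graph [8]. In the lower bounds, ports are ordered by identifier and $\Delta=n$.

### 1.2 Results

Our main result is proved in Section 4. On connected unit interval graphs, every $T$-round algorithm for fractional dominating set, minimum dominating set, or maximum independent set has ratio at least $\log^{(5T+20)}n$. A constant ratio requires $(\frac14-o(1))\log^* n$ rounds. The bounds hold for all non-signaling algorithms, even when the identifiers are $1,\dots,n$ from left to right.

The same time bound follows for computing an MIS or an $(O(1),O(1))$-network decomposition. On a ring, quantum algorithms solve these problems in constant time with high probability [5]. The observation in [14] that the ring is as hard as all growth-bounded graphs therefore fails both for linear programs and for quantum algorithms.

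Section 5 gives matching algorithms. On growth-bounded graphs, local LPs can be approximated within $O(\log^{(j)}\Delta)$ in $O(j)$ rounds. Beyond a constant number of rounds and up to constant factors, the best ratio in $T$ rounds is thus $\log^{(\Theta(T))}n$. For polynomial $f$ and fixed $\varepsilon>0$, ratio $1+\varepsilon$ takes $O(\log^*\Delta)$ rounds.

We also determine the value of imprecise measurements. On unit ball graphs of constant doubling dimension with resolution $\delta$, ratio $1+\varepsilon$ takes $O(1+\delta\log^*\Delta)$ rounds for fixed $\varepsilon$. Already on the line, any constant ratio needs $\Omega(\delta\log^* n)-O(1)$ rounds. For $\delta=0$, the algorithm extends the constant-time result of [14] from the plane to doubling metrics.

Earlier work is reviewed in Section 2, and Section 3 introduces the graphs used in the lower bound. Section 6 closes with open questions.

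## 2. RELATED WORK

The algorithm of [14] for LPs reconstructs local coordinates from distances and averages over grid partitions of the plane. Without distances, an MIS of a growth-bounded graph can be found in $O(\log\Delta\log^* n)$ rounds [13], and in fact in $O(\log^* n)$ rounds [22]. An MIS gives constant approximations for minimum dominating set and maximum independent set. Under polynomial growth it also leads to approximation schemes [16]. Halldórsson and Konrad [9] obtain a polylogarithmic ratio for maximum independent set in a single round under polynomial growth. An earlier geometric clustering algorithm is due to Gao et al. [7].

An MIS of a ring requires $\Omega(\log^* n)$ rounds [18], also with randomization [20]. Lenzen and Wattenhofer [17] proved that a deterministic $T$-round algorithm with ratio $C$ for dominating set on unit disk graphs has $CT=\Omega(\log^* n)$. Related deterministic bounds appear in [3]. The graphs in [17] are powers of cycles, where uniform weights solve the LP optimally, so the argument does not extend to fractional solutions. For constant $T$, our result raises their bound on the ratio from $\Omega(\log^* n)$ to a fixed iterate of the logarithm. The LP lower bounds for general graphs [15] use graphs that are not growth-bounded.

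Balliu et al. [1] observed that lower bounds for LPs extend to non-signaling algorithms by taking expectations, and we use this observation. The ring admits non-signaling colorings of constant locality [10] and constant-round quantum algorithms for coloring and MIS [5]. A quantum $\Omega(\log^* n)$ bound is known for 3-coloring rooted trees of large degree [6], which again are not growth-bounded.

Ramsey's theorem is a standard tool for local algorithms [21, 3]. Our Lemma 4.1 is a form of the known fact that a random increasing sequence can have nearly indistinguishable subsequences; see Jakobsen [11]. Comparing interlaced sequences in this way recalls Kalton's work [12] on metric embeddings. These tools control a bounded number of marked points, whereas a node in a dense graph sees far more. The new step is Lemma 4.2, which turns agreement on the marked points into agreement of entire neighborhoods without enlarging the graphs.

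The algorithms in Section 5 build on the competitions of [22], which extend the technique of Cole and Vishkin [2], and on the local LPs and the doubling of radii in [14]. The exponential weights in Lemma 5.3 are in the spirit of [19].

## 3. STAIRCASE GRAPHS

We need a family of unit interval graphs in which part of one graph can be copied into another. A *staircase* is a sequence of $n$ lattice points starting at $(0,1)$. Each point arises from its predecessor by increasing one coordinate by 1, and the first coordinate is always smaller than the second. The $v$-th point $(v^-,v^+)$ therefore satisfies $v^-+v^+=v$.

We read the points as open intervals. The *staircase graph* has nodes $1,\dots,n$, and two nodes are adjacent if their intervals intersect. For $u<v$ this means $v^-<u^+$. A lattice point has the same identifier in every staircase containing it, and the adjacency of two points does not depend on the staircase either. Consecutive nodes are adjacent, so the graph is connected.

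**Lemma 3.1.** *For every staircase graph there are reals $\varphi(1)<\dots<\varphi(n)$ such that the hop distance between $u$ and $v$ is $\lceil|\varphi(u)-\varphi(v)|\rceil$. In particular, it is a unit interval graph numbered from left to right.*

*Proof.* For $1\le u<n$, let $F(u)$ be the largest neighbor of $u$. For all other integers, put $F(u)=u+1$. Then $F$ is nondecreasing and $F(u)>u$. Nodes $u<v$ are within $j$ hops if and only if $v\le F^j(u)$.

Fix a continuous strictly increasing $\zeta:\mathbb R\to(0,\frac12)$. Put $g(y)=F(u)+\zeta(y)$ on $[u,u+\frac12]$ for each integer $u$, and interpolate linearly in between. Then $g$ is an increasing bijection of $\mathbb R$ with $g(y)>y$, and $g^j(u)\in[F^j(u),F^j(u)+\frac12]$ for $j\ge0$.

Since $g$ has no fixed point, the intervals $[g^j(0),g^{j+1}(0))$, $j\in\mathbb Z$, partition $\mathbb R$. Let $\varphi$ map $[0,g(0)]$ linearly onto $[0,1]$, and extend it by $\varphi(g(y))=\varphi(y)+1$. For $u<v$,

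$$\varphi(v)-\varphi(u)\le j\iff v\le g^j(u)\iff v\le F^j(u).\qquad\square$$

Our staircases will pass through prescribed points. Fix integers $r\ge1$ and $K\ge 2r+1$, and set

$$h=2r+1,\qquad s=Kh+1,\qquad P=(K+h)Kh .$$

A *frame* is a sequence $z_0<z_1<\dots<z_{P+s}$ in $\{1,\dots,\lfloor n/2\rfloor\}$. Its *corners* are the points $q_j=(z_j,z_{j+s})$ for $0\le j\le P$. A staircase *on this frame* has three parts.

- The *head* runs from $(0,1)$ straight to $(0,z_s)$, and from there straight to $q_0$.
- For $0\le j<P$, *piece* $j$ is an arbitrary monotone lattice path from $q_j$ to $q_{j+1}$. Every such path is allowed, because $z_{j+1}<z_{j+s}$.
- The *tail* starts at $q_P$ and increases the second coordinate until there are $n$ points.

As a set of nodes, piece $j$ includes $q_j$ and excludes $q_{j+1}$. Its *length*, the number of these nodes, is positive and depends only on the frame.

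**Lemma 3.2.** *In every staircase graph on a frame, the following hold.*

*(a) No node $u\le q_j$ is adjacent to a node $v\ge q_{j+s}$.*

*(b) Any $Kh$ consecutive pieces form a clique, and the head and tail are covered by three cliques.*

*(c) The graph is covered by $3K$ cliques and has an independent set of size $K$.*

*Proof.* In (a) we have $u^+\le z_{j+s}\le v^-$. For (b), all intervals in pieces $j,\dots,j+s-2$ contain $(z_{j+s-1},z_{j+s})$. The head and tail consist of three straight runs, each of which is a clique. This gives a cover by $K+h+3\le3K$ cliques. Finally, $Ks\le P$, and the corners $q_0,q_s,\dots,q_{Ks}$ are independent by (a). $\square$

## 4. THE LOWER BOUND

One hop spans about $s$ pieces. A good fractional dominating set therefore gives weight $O(1/s)$ to an average piece. It also gives little weight to an average progression $j,j+s,\dots,j+(h-1)s$ of pieces.

We will construct pairs of graphs that coincide on a stretch of about $h$ hops. The stretch is tiled alternately by a progression of the first graph and a progression of the second. What is a single piece in one graph is almost a full hop in the other. Nodes in the middle cannot tell the two graphs apart, so if both progressions are light, these nodes are not dominated.

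To find such a pair for any given algorithm, we build a finite family of graphs in which almost every progression from a fixed disjoint collection has a partner. We first pair up the endpoints, and then fill in the pieces.

### 4.1 Matching the Frames

Each frame will be given a *type* $\tau\in\{0,1\}$. Define offsets

$$\pi_0(2k)=\pi_1(2k)=ks,\qquad \pi_0(2k+1)=ks+1,\qquad \pi_1(2k+1)=ks+s-1 .$$

Both are strictly increasing and satisfy $\pi_\tau(i+2)=\pi_\tau(i)+s$.

A frame of type $\tau$ has $K^2$ *slots*, one for each $j\in\{0,h,2h,\dots,(K^2-1)h\}$. Note that $j+hs\le P$. The *signature* of slot $j$ is the increasing sequence

$$w_i=z_{j+\pi_\tau(i)}\qquad(0\le i\le 2h+2)$$

of length $m=2h+3$. The *marks* of the slot are the corners $u_i=q_{j+\pi_\tau(i)}=(w_i,w_{i+2})$ for $0\le i\le2h$. Slots with equal signatures have equal marks, whatever their types.

**Lemma 4.1.** *Let $n\ge\exp^{(4r+8)}(K)$. There is a list of $N\ge1$ frames, possibly with repetitions, with the following property. If each is taken once with type 0 and once with type 1, then there is a matching between the $NK^2$ slots of type 0 and the $NK^2$ slots of type 1 in which matched slots have equal signatures and at most $NK$ slots of each type are unmatched.*

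*Proof.* We first show that every $K$-coloring of the $m$-subsets of $\{1,\dots,\lfloor n/2\rfloor\}$ has a monochromatic frame. A frame has $P+s+1\le K^4$ elements. Let $R_i$ be the Ramsey number for $K$-colorings of $i$-subsets and monochromatic sets of size $K^4$. Then $R_1\le K^5$, and the argument of Erdős and Rado [4] gives $R_{i+1}\le R_iK^{\binom{R_i}{i}}$.

Hence $R_i\le y_i$ for $i\le m$, where $y_1=K^5$ and $y_{i+1}=2^{y_i^m}$. Since $y_i\ge m+1$, we have $y_{i+1}^{m+1}\le2^{y_i^{m+1}}$. Using $m\le3K$ and $K\ge3$,

$$R_m\le\exp^{(m-1)}\big(K^{5(m+1)}\big)\le\exp^{(m)}(17K^2)\le\exp^{(m+2)}(K).$$

As $m+3=4r+8$, this gives $2R_m\le n$, as required.

For a frame $Z$, let $\nu^Z_\tau$ be the distribution of the signature of a uniformly random slot when $Z$ has type $\tau$. Let $\psi$ be any function from $m$-subsets to $[0,1]$. Color each subset by which of $K$ intervals of length $1/K$ contains its value. A monochromatic frame $Z$ satisfies $\langle\psi,\nu_0^Z-\nu_1^Z\rangle\le1/K$.

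By the minimax theorem, there is a distribution $(\lambda_Z)$ on frames such that the mixtures $\nu_\tau=\sum_Z\lambda_Z\nu_\tau^Z$ satisfy $\langle\psi,\nu_0-\nu_1\rangle\le1/K$ for all $\psi$ simultaneously. It suffices to impose this for the finitely many $0/1$-valued $\psi$, so we may take all $\lambda_Z$ rational. Choosing for $\psi$ the indicator of $\{\nu_0>\nu_1\}$ gives

$$\sum_w\min\{\nu_0(w),\nu_1(w)\}\ge1-1/K .$$

Let $N$ be a common denominator of the $\lambda_Z$, and list each $Z$ exactly $N\lambda_Z$ times. For each signature, match as many slots as possible. $\square$

The size of $N$ is irrelevant, because each of the $2N$ typed frames will give a separate $n$-node graph.

### 4.2 Filling in the Pieces

For $0\le i<2h$, *segment* $i$ of a slot consists of the nodes $v$ with $u_i\le v<u_{i+1}$. In a slot of type $\tau$, segment $i$ is a single piece if $i\equiv\tau\pmod2$, and we say that the slot *owns* this piece. Every other segment consists of $s-1\ge2$ pieces.

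Slot $j$ owns the pieces $j+ks+\tau(s-1)$ for $0\le k<h$. Since $j\equiv0$ and $s\equiv1\pmod h$, the index of such a piece determines $k$, and then $j$. Hence **no piece has two owners**.

We want matched slots to agree on all their segments. These requirements look circular, since each piece lies in many slots with partners in different graphs. The next lemma resolves them all.

**Lemma 4.2.** *One can choose a staircase on each of the $2N$ typed frames so that any two matched slots contain exactly the same lattice path from $u_0$ to $u_{2h}$.*

*Proof.* We choose the pieces of all $2N$ staircases together, in order of increasing length. If a piece is not owned by a matched slot, choose it arbitrarily.

Otherwise it is segment $i$ of a unique matched slot $\sigma$ that owns it. Segment $i$ of the partner $\sigma'$ has the same two end marks, and hence the same total length. Since $\sigma'$ has the opposite type, this segment consists of at least two pieces. Each of them is strictly shorter than the current piece and has already been chosen. Define the current piece to be their concatenation.

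Now let $\sigma$ and $\sigma'$ be matched. For every $i$, exactly one of them owns its segment $i$, and that segment was copied from the other slot. $\square$

Fix the resulting $2N$ graphs. The *core* of a slot is the union of its segments $2r$ and $2r+1$. For slot $j$, it consists of the $s$ pieces starting with piece $j+rs$.

**Lemma 4.3.** *Let slots in $G$ and $G'$ be matched, and let $v$ lie in their common core. Then $B_r(v)$ lies within the $2h$ segments and induces the same labeled graph in $G$ and in $G'$.*

*Proof.* By Lemma 3.2(a), no node $u\le u_i$ is adjacent to a node $u'\ge u_{i+2}$. For $2\le i\le2h-3$, all neighbors of a node in segment $i$ therefore lie in segments $i-2,\dots,i+2$. It follows that in both graphs $B_r(v)$ lies in segments $0,\dots,4r+1=2h-1$. These segments induce the same labeled graph by Lemma 4.2. $\square$

### 4.3 Covering and Packing

A *$t$-local rule* assigns weights $x_G(v)\ge0$ to the nodes of every $n$-node staircase graph $G$, such that $x_G(v)$ depends only on $v$ and the labeled graph induced by $B_t(v)$. The expected outputs of a non-signaling $T$-round algorithm form a $(T+1)$-local rule.

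**Lemma 4.4.** *Let $x$ be a $t$-local rule with $t\ge1$. Let $\beta\ge0$ be an integer, $r=t+\beta$, $K\ge2r+1$, and $n\ge\exp^{(4r+8)}(K)$.*

*(a) If $x_G(B_\beta(v))\ge1$ for all $G$ and $v$, then some $G$ is covered by $3K$ cliques and has $x_G(V)\ge K(K-1)/2$.*

*(b) If $x_G(Q)\le1$ for all $G$ and all cliques $Q$, then some $G$ has an independent set of size $K$ and $x_G(V)\le2r+14$.*

*Proof.* For a slot $\sigma$ of one of our graphs $G$, let $\omega(\sigma)$ be the total $x_G$-weight of the pieces it owns. Since no piece has two owners,

$$\sum_{\sigma\text{ in }G}\omega(\sigma)\le x_G(V).\tag{1}$$

Let $\sigma$ in $G$ be matched to $\sigma'$ in $G'$, and let $U$ be the set of nodes within $\beta$ hops of their core. By Lemma 4.3, $x_G$ and $x_{G'}$ agree on $U$. Each node of $U$ lies in a segment owned by $\sigma$ or by $\sigma'$. Therefore

$$x_G(U)\le\omega(\sigma)+\omega(\sigma').\tag{2}$$

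(a) The left side of (2) is at least 1, and there are at least $NK(K-1)$ matched pairs. By (1), the weights of the $2N$ graphs add up to at least $NK(K-1)$. One of them has weight at least $K(K-1)/2$, and Lemma 3.2(c) gives the clique cover.

(b) By Lemma 3.2, each of our graphs has weight at most $3K$, and each core has weight at most 2. Sum the weights of the cores of all slots of type 0. By (1) and (2), the matched slots contribute at most $2N\cdot3K$. The unmatched slots contribute at most $2NK$. The sum is thus at most $8NK$.

Call piece $rs+i$ *inner* if $Kh\le i<K^2h$. It lies in the core of slot $j$ whenever $i-Kh\le j\le i$, so an inner piece lies in at least $K$ cores. Hence in one of the $N$ graphs of type 0, the inner pieces have total weight at most 8.

There are at most $(r+2)Kh$ pieces before the inner ones and at most $(h-r)Kh$ after them. Together with the head and tail, they are covered by $h+5$ cliques. The total weight is at most $h+13=2r+14$, and Lemma 3.2(c) gives the independent set. $\square$

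We can now state the main theorem.

**Theorem 4.5.** *Consider a deterministic, randomized, quantum, or other non-signaling $T$-round algorithm without distance information. Suppose it has ratio $C$ for fractional dominating set, minimum dominating set, or maximum independent set on all connected $n$-node unit interval graphs numbered from left to right. Then*

$$C\ \ge\ \frac{\log^{(4T+16)}n}{2T+17}\qquad\text{and}\qquad C\ \ge\ \log^{(5T+20)}n .$$

*In particular, a constant ratio requires $T\ge(\frac14-o(1))\log^*n$.*

*Proof.* By Lemma 3.1, the algorithm applies to all staircase graphs. Let $x$ be its expected output and $t=T+1$.

For the two domination problems, take $\beta=1$ and $K=\max\{2T+5,\lfloor6C\rfloor+2\}$. The graph in Lemma 4.4(a) would have optimum at most $3K$, giving ratio at least $(K-1)/6>C$.

For independent sets, the expected weight of every clique is at most 1. Take $\beta=0$ and $K=\lfloor C(2T+16)\rfloor+1$. The graph in Lemma 4.4(b) would give ratio at least $K/(2T+16)>C$.

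So in both cases the assumption of the lemma on $n$ must fail. Since $r\le T+2$ and $K\le C(2T+17)$,

$$n<\exp^{(4T+16)}\big(C(2T+17)\big).$$

This gives the first inequality and the bound for constant $C$. The second inequality follows from $C(2T+17)\le 2^{T+5}C\le\exp^{(T+4)}(C)$. $\square$

A *$(d,\chi)$-network decomposition*, for $d\ge1$, colors the nodes with $\chi$ colors so that the components of each color class have diameter at most $d$.

**Corollary 4.6.** *On the same graphs, every non-signaling algorithm without distance information that finds an MIS or an $(O(1),O(1))$-network decomposition with probability at least $1/2$ needs $(\frac14-o(1))\log^*n$ rounds.*

*Proof.* For an MIS, call a selected node a leader if it has no selected neighbor, and put $d=\chi=1$. For a decomposition, call a node a leader if its identifier is smallest among the nodes it reaches by monochromatic paths of at most $d$ hops.

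A clique never contains more than $\chi$ leaders. On success, every node has a leader within $d$ hops. So twice the probability of being a leader is a $(T+d+1)$-local rule to which Lemma 4.4(a) applies with $\beta=d$. Its weight on a graph covered by $3K$ cliques is at most $6\chi K$. With $r=T+2d+1$ and $K=\max\{2r+1,12\chi+2\}$, we conclude that $n<\exp^{(4r+8)}(K)$. $\square$

**Corollary 4.7.** *Suppose that distances are known with resolution $\delta=1/k$. Every non-signaling $T$-round algorithm with constant ratio $C$ for fractional or integral dominating set on unit interval graphs satisfies $T+3=\Omega(\delta\log^*n)$, where the hidden constant depends only on $C$.*

*Proof.* For a staircase graph $H$, place node $v$ at $\delta\varphi(v)$. By Lemma 3.1, the resulting network is the power $H^k$, and the rounded length of an edge is $\delta$ times the hop distance of its endpoints in $H$. The expected output is therefore a $k(T+2)$-local rule on $H$, and every $k$-hop ball of $H$ has weight at least 1. Cliques of $H$ are cliques of $H^k$.

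Apply Lemma 4.4(a) with $\beta=k$, $r=k(T+3)$, and $K=\max\{2r+1,\lfloor6C\rfloor+2\}$. As before, $n<\exp^{(4r+8)}(K)$, and so $\log^*n=O(r)$. $\square$

## 5. MATCHING ALGORITHMS

Call $\mu:V\to[0,1]$ a *$D$-cover* if $1\le\mu(B_1(v))\le D$ for all $v$. Such a function will replace the random grid of [14]. Since $B_R(v)$ is dominated by any of its maximal independent sets, a $D$-cover satisfies

$$\mu(B_R(v))\le Df(R).\tag{3}$$

The constant function 1 is a $(\Delta+1)$-cover. We first show how to reduce $D$ to a polylogarithm of $D$ in constant time. We then use distances to speed up the repetition of this step. Hidden constants depend only on $f$ and $\ell$.

### 5.1 Basic Algorithm

Let $a=f(2)$. Algorithm 1 is a variant of the competition in [22]. It operates on an induced subgraph $X$ that is properly colored with $\lambda$-bit numbers.

**Algorithm 1** One phase on $X$

1. Let $p(v)$ be a node of smallest color in the closed neighborhood of $v$ in $X$, with ties broken by identifier. If $p(v)=v$, then $v$ is a *root*.
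2. For a non-root $v$, let $\mathrm{bit}(v)$ be the highest position in which the colors of $v$ and $p(v)$ differ.
3. A non-root $v$ *survives* if (i) $p(v)$ is a non-root and $\mathrm{bit}(p(v))>\mathrm{bit}(v)$, or (ii) some $w$ has $p(p(w))=v$ and $\mathrm{bit}(p(w))>\mathrm{bit}(v)$.
4. For each $i$, the next phase runs on the graph $X_i$ induced by the survivors with $\mathrm{bit}(v)=i$.

**Lemma 5.1.** *Start Algorithm 1 on an induced subgraph $H$ of $G$. No node survives $a$ phases. The roots of all phases form a union of at most $a\lambda^a$ independent sets, and every node of $H$ is within $2a$ hops of a root.*

*Proof.* Consider one phase. At position $\mathrm{bit}(v)$, the color of $v$ has a 1 and that of $p(v)$ has a 0. Hence $\mathrm{bit}(p(v))\ne\mathrm{bit}(v)$ whenever both are defined. So for every $v$, either $p(p(v))$ is a root, or $p(v)$ survives by (i), or $p(p(v))$ survives by (ii). Every node is thus within two hops of a root or a survivor.

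Let $v\in X_i$, and let $Y$ be its component in $X_i$. We claim that some node within two hops of $v$ in $X$ is neither in $Y$ nor adjacent to $Y$. Call the part of a color above position $i$ its *prefix*. Each node of $X_i$ has the smallest prefix in its closed neighborhood in $X$. Therefore all nodes of $Y$ have the same prefix $\gamma$, and all their neighbors in $X$ have prefix at least $\gamma$. In case (i), the node $p(p(v))$ has prefix below $\gamma$. In case (ii), $p(w)$ has prefix above $\gamma$, and hence so do $w$ and all its neighbors in $X$. This proves the claim.

Suppose that $v$ survives $a$ phases, in nested components $Y_0\supseteq\dots\supseteq Y_a$. The claim gives nodes $w_j\in Y_{j-1}\cap B_2(v)$ that are neither in nor adjacent to $Y_j$. Then $w_1,\dots,w_a,v$ are $a+1$ independent nodes in $B_2(v)$, a contradiction.

The distance bound follows. Finally, phase $j$ runs on at most $\lambda^{j-1}$ graphs, and the roots in each are independent. $\square$

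**Lemma 5.2.** *There is a constant $c_1\ge2$ such that a $D$-cover, for known $D\ge2$, can be turned into a $c_1(\log D)^a$-cover deterministically in $O(1)$ rounds.*

*Proof.* Consider the following random experiment. Each node $u$ independently becomes active with probability $\mu(u)$ and picks a uniform color with $\lambda=\lceil\log(8D)\rceil$ bits. Let $H$ be induced by the active nodes that have no active neighbor of the same color. Run Algorithm 1 on $H$. Every root $u$ then selects a maximal independent set of $G[B_{2a+1}(u)]$, greedily by identifier. Let $I$ be the union of these sets.

Fix a node $v$. With probability at least $1-1/e$, the ball $B_1(v)$ contains an active node. Condition on which of its active nodes has the smallest identifier. That node has an active neighbor of its own color with probability at most $D/2^\lambda\le1/8$. So $B_1(v)$ meets $H$ with probability at least $\frac78(1-1/e)>\frac12$. In that event, $v$ is within $2a+1$ hops of a root and is dominated by $I$.

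On the other hand, Lemma 5.1 always gives

$$|I\cap B_1(v)|\le a\lambda^af(2a+2)f(2a+1).$$

Hence $\mu'(u)=\min\{1,2\Pr[u\in I]\}$ is an $O((\log D)^a)$-cover. The probability depends only on the $O(a)$-hop neighborhood of $u$, so $u$ can compute it without performing the experiment. $\square$

Choose a constant $c_2\ge2$ with $c_1(\log c_2+a)^a\le c_2$. By induction, $j$ applications of Lemma 5.2 turn the constant function 1 into a cover with

$$D=c_2(\log^{(j)}\Delta)^a.\tag{4}$$

It remains to pass from covers to LP solutions.

**Lemma 5.3.** *Given a $D$-cover, local covering and packing LPs can be approximated within $O(D)$ in $O(1)$ rounds. If $f$ is polynomial and $D=O(1)$, they can be approximated within $1+\varepsilon$ in $O(\varepsilon^{-1}\log(2/\varepsilon))$ rounds, for $0<\varepsilon\le1$.*

*Proof.* Suppose that each node $u$ has a function $\theta_u\ge0$ supported on $B_R(u)$, such that for every $v$,

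$$\sum_u\theta_u(v)=1,\qquad\sum_u\max_{v'\in B_\ell(v)}\theta_u(v')\le\kappa .$$

For each $\xi\in(0,1)$, node $u$ forms the cluster $\{v:\theta_u(v)>\xi\}$. It optimally solves both LPs restricted to the rows owned by this cluster and the columns occurring in them. All other variables are set to zero. Integrate these solutions over $\xi$ and sum over $u$. This takes $O(R+\ell)$ rounds and gives $x$ and $y$ with $c^{\mathrm T}x=b^{\mathrm T}y$.

Every row lies in clusters of total measure 1, so $x$ is feasible. A column owned by $v$ occurs only in clusters meeting $B_\ell(v)$. These have total measure at most $\kappa$, so $y/\kappa$ is feasible. By weak duality, both solutions have ratio at most $\kappa$.

For the first claim, let $\theta_u(v)=\mu(u)/\mu(B_1(v))$ for $v\in B_1(u)$. By (3), we can take $\kappa=Df(\ell+1)$.

For the second, let $\eta=\varepsilon/(12\ell)$. Put $g_u(v)=\mu(u)e^{-\eta\,\mathrm{dist}(u,v)}$ on $B_R(u)$ and zero elsewhere, where $\mathrm{dist}$ counts hops. Let $W(v)=\sum_ug_u(v)\ge e^{-\eta}\ge\frac12$. Separating the nodes $u$ inside and outside $B_R(v)$ and using (3), we get

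$$\sum_u\max_{v'\in B_\ell(v)}g_u(v')\le e^{\eta\ell}W(v)+e^{-\eta(R-\ell)}Df(R+\ell)\le(1+\varepsilon/3)W(v)$$

for a suitable $R=O(\varepsilon^{-1}\log(2/\varepsilon))$. In particular, $W$ changes by a factor of at most $1+\varepsilon/3$ within $\ell$ hops. Thus $\theta_u=g_u/W$ gives $\kappa=(1+\varepsilon/3)^2\le1+\varepsilon$. $\square$

**Theorem 5.4.** *On growth-bounded graphs without distance information, local covering and packing LPs can be approximated deterministically within $O(\log^{(j)}\Delta)$ in $O(j)$ rounds, for every $j\ge1$. For polynomial $f$ and $0<\varepsilon\le1$, ratio $1+\varepsilon$ takes $O(\log^*\Delta+\varepsilon^{-1}\log(2/\varepsilon))$ rounds.*

*Proof.* By (4), $j+1$ applications of Lemma 5.2 give $D=O(\log^{(j)}\Delta)$, and $\log^*\Delta$ applications give $D=c_2$. Now apply Lemma 5.3. $\square$

### 5.2 A Faster Implementation with Distances

If nodes can recognize short edges, the repeated applications of Lemma 5.2 can be confined to those edges. Information then travels only a short distance, and many rounds can be simulated by few. This is the acceleration that [14] uses for network decomposition.

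**Theorem 5.5.** *On unit ball graphs of constant doubling dimension with resolution $\delta\in\{0,1,\frac12,\frac13,\dots\}$, local covering and packing LPs can be approximated deterministically within $1+\varepsilon$ in $O(\delta\log^*\Delta+\varepsilon^{-1}\log(2/\varepsilon))$ rounds, for $0<\varepsilon\le1$.*

*Proof.* For $0<r\le1$, let $G_r$ contain the edges of length at most $r$. All these graphs are growth-bounded with the same polynomial $f$. A metric ball of radius $2r$ is covered by $4^\rho$ cliques of $G_r$. So for $r\le r'\le2r$, a $D$-cover of $G_r$ is a $4^\rho D$-cover of $G_{r'}$.

Choose a constant $c_3\ge c_2$ with $c_1(\log(4^\rho c_3))^a\le c_3$. One application of Lemma 5.2 on $G_{r'}$ then turns a $c_3$-cover of $G_r$ into a $c_3$-cover of $G_{r'}$.

Let $\delta>0$. The radii $r_i=\min\{1,2^i\delta\}$ are multiples of $\delta$, so nodes know their edges in each $G_{r_i}$. Compute a $c_3$-cover of $G_\delta$ by (4), and pass through the radii $r_i$ until reaching $G_1=G$. The output of a node depends only on information that travels along walks of total length

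$$\Lambda=O\Big(\delta\log^*\Delta+\sum_ir_i\Big)=O(1+\delta\log^*\Delta).$$

By the triangle inequality, the ends of such a walk are at most $2\Lambda+1$ hops apart in $G$. Each node can therefore collect its $O(1+\delta\log^*\Delta)$-hop neighborhood and simulate the computation.

For $\delta=0$, start with $\mu=1$ at a power of two below both 1 and the smallest distance, and double the radius up to 1. Now $\Lambda=O(1)$. Every cover gives weight 1 to an isolated node, so the result does not depend on the starting radius. Each node may choose a starting radius from the distances in its collected neighborhood.

In both cases, Lemma 5.3 completes the proof. $\square$

For fixed $\varepsilon$, Corollary 4.7 shows that this time bound is optimal up to a constant factor and an additive constant.

**Remark 1.** The trade-off also holds for maximum independent set. Given a $D$-cover, activate each $u$ independently with probability $\mu(u)/(2D)$, and keep the active nodes without active neighbors. Their expected number is at least $\mu(V)/(4D)$. Every independent set has at most $f(1)\mu(V)$ nodes, so the ratio is $O(D)$.

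**Remark 2.** For every fixed $j$, ratio $O(\log^{(j)}n)$ can be reached for integral dominating sets deterministically in $O(j)$ rounds. Start with the identifiers as colors and apply Lemma 5.1 $j+1$ times, each time to the previous roots, colored by the independent set they belong to. The final roots form $O(\log^{(j)}n)$ independent sets, each at most $f(1)$ times as large as a minimum dominating set. Each final root selects a maximal independent set of its $2a(j+1)$-hop ball, and the union of these sets dominates $G$.

## 6. CONCLUSIONS

Bounded growth alone does not permit constant-time, constant-factor approximation of covering and packing problems. Without distances, these problems have the same $\Theta(\log^*n)$ complexity as classical symmetry breaking, but for a different reason: a node cannot tell whether a stretch of the network is a small part of a hop or almost all of it. Randomness, entanglement, and sorted identifiers do not resolve this ambiguity. Distance measurements do, and the time that remains is proportional to their error.

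Two questions are left open. The first is whether the constant $\frac14$ in Theorem 4.5 is optimal for unit interval graphs. The second is whether the running time of Theorem 5.5 can be achieved with messages of logarithmic size.
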